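# Exact Limits of Measuring Fairness of Rankings under Noisy Sensitive Information

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Audits of rankings often replace unavailable group membership labels by proxy labels. Ghazimatin et al. (FAccT 2022) proved that, without assumptions, such an audit cannot tell a perfectly fair ranking from a maximally unfair one. Their proof compares two proxies with different error rates, so it leaves open what happens for a given proxy of known quality. We answer this question for every proxy and any number of groups. We give a necessary and sufficient condition for the impossibility, and exact formulas for the largest pairwise disparity and exposure that can pass for perfect fairness. For two groups with population fractions $\beta$ and $1-\beta$, the impossibility holds if and only if the proxy's Bayes error is at least $\beta(1-\beta)$. Any pairwise disparity beyond our bound can be detected from one sufficiently long ranking. We also determine the smallest worst-case error that any measurement correction can achieve. None of these results assumes conditional independence.

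## CCS CONCEPTS

• **Information systems** → **Retrieval models and ranking**; • **Mathematics of computing** → **Probability and statistics**.

## 1 INTRODUCTION

**Motivation.** Rankings decide which applicants, sellers and authors receive attention. An auditor who wants to compare groups in a ranking must often infer group membership, for instance from names. Ghazimatin et al. [8] showed how to correct the resulting measurements under either of two conditional independence assumptions. They justified making assumptions by an impossibility theorem [8, Theorem 3.1]: a perfectly fair process and a maximally unfair one can generate the same scores and proxy labels.

In their construction, the proxy is independent of the group in one process and flawless in the other. An auditor who knows the proxy's error rates, as the corrections require, can tell the two apart.

Such knowledge does not always help. Consider two equally large groups and a proxy that mislabels a quarter of each. Suppose that 75% of the upper half of a ranking and 25% of the lower half carry proxy label 1. Perhaps group 1 fills the upper half and the errors are random. Or perhaps the ranking is perfectly fair, and the proxy mislabels half of the high-ranked members of group 0 and half of the low-ranked members of group 1. Both explanations match the data and the error rates. We ask which proxies allow this, and how much unfairness the others can hide.

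**Approach.** We fix the joint distribution of group and proxy, and optimize over pairs of processes that look the same to the auditor. For one group, this is an allocation problem with a submodular solution. Pairwise parity is harder when there are three or more groups. The metric is then nonlinear, and the best placement of one group can be incompatible with the worst placement of another. We show that the two placements can always be reconciled on the part of the ranking that affects the metric.

**Contributions.** Our results are the following:

- For any proxy, any number of groups and any reference distribution of groups over ranks, we find the extreme exposure and pairwise disparity that can be mistaken for the reference (Theorem 3.1).
- We characterize the proxies for which the impossibility of [8] holds (Theorem 3.3). For two groups and Bayes error $e$, the largest hidden pairwise disparity is exactly $1-\big(1-\frac{e}{\beta(1-\beta)}\big)_+^2$.
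- We compute the minimax error of measurement correction, exactly for pairwise parity and exposure, and up to an explicit additive term for the normalized discounted difference (Theorem 3.4).
- We give a single-ranking test that reaches the limit for pairwise disparity up to a margin of order $n^{-1/2}$ (Theorem 3.5).

## 2 PROBLEM SETUP AND FAIRNESS METRICS

Each individual has a score $S$ with an atomless distribution, a group $A\in\mathcal G=\{0,\dots,K-1\}$ with $K\ge2$, and a proxy $\hat A$. The proxy takes values in any standard Borel space, so it may be a predicted label, a name or a probability vector. A ranking sorts $n\ge2$ i.i.d. individuals by decreasing score.

We work with the *position* $U$, the fraction of the population with a higher score. It is uniform on $[0,1]$, and small values are at the top. Seeing the scores does not affect our constructions, since any atomless score distribution can be attached to $U$.

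The distribution $P$ of $(A,\hat A)$ is fixed and known. Write $\beta_k=\mathbb P(A=k)>0$ and $\pi_k=\mathbb P(A=k\mid\hat A)$. A set in a subscript denotes a sum, as in $\pi_T=\sum_{k\in T}\pi_k$. For binary groups and proxies, knowing $P$ means knowing the three numbers used in [8]: $\beta=\beta_1$, $p=\mathbb P(\hat A=1\mid A=0)$ and $q=\mathbb P(\hat A=0\mid A=1)$.

A *process* is a distribution $Q(U,A,\hat A)$ with $U$ uniform and $(A,\hat A)\sim P$. Its *profile* $F$ consists of the continuous functions
$$F_k(t)=\mathbb P(A=k,\,U\le t),\qquad k\in\mathcal G .$$
We put $\bar F_k=\beta_k-F_k$ and $\Delta_k(t)=F_k(t)-\beta_kt$. A process is *perfectly fair* if $A$ and $U$ are independent.

Two processes $Q,Q^\circ$ are *twins* if they give $(U,\hat A)$ the same distribution. No amount of audit data distinguishes twins. By drawing both labels given $(U,\hat A)$, we can realize them jointly as $(U,\hat A,A,A^\circ)$. A process is *hidden* if it has a perfectly fair twin.

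**Fairness Metrics.** We use the three metrics of [8], stated for arbitrary groups $a\ne b$.

- **Pairwise metric.** Pairwise demographic parity is the probability that a random member of $a$ precedes a random member of $b$, minus the probability of the reverse:
$$DP_{ab}=\frac{2}{\beta_a\beta_b}\int_0^1\bar F_b\,dF_a-1. \tag{1}$$
The process is *maximally unfair* for $(a,b)$ if $DP_{ab}=1$, that is, if all of $a$ precedes all of $b$.

- **Listwise metrics.** Given attention scores $v_1\ge\dots\ge v_n\ge0$ that sum to one, exposure parity and normalized discounted difference are
$$Exp_a=\sum_jv_j\big(2\,\mathbb P(A=a\mid\text{rank}=j)-1\big),\qquad rND_a=\sum_jv_j\big|\mathbb P(A=a\mid\text{rank}\le j)-\beta_a\big|.$$

To express the listwise metrics through the profile, define
$$g(t)=n\,\mathbb E[v_{1+\mathrm{Bin}(n-1,t)}],\qquad w(t)=n(n-1)\,\mathbb E[v_J/J],\qquad \kappa=\sum_j v_j/\sqrt j,$$
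where $J=1+\mathrm{Bin}(n-2,t)$. Both $g$ and $w$ are nonincreasing, because binomial variables increase stochastically with $t$. Appendix A shows that
$$Exp_a=2\int_0^1 g\,dF_a-1,\qquad \int_0^1 w|\Delta_a|-\kappa\ \le\ rND_a\ \le\ \int_0^1 w|\Delta_a|, \tag{2}$$
with equality in the last step if $\Delta_a$ has constant sign. For logarithmic attention, $\kappa=O(n^{-1/2})$.

Table 1 defines the statistics of the proxy that enter our results.

**Table 1: Statistics of the proxy, all determined by $P$.**

| Notation | Definition | Concept |
|---|---|---|
| $f_a(T)$ | $\mathbb E\min\{\pi_a,\pi_T\}$ | Overlap of group $a$ with the groups in $T$ |
| $e_a$ | $\mathbb E\min\{\pi_a,1-\pi_a\}$ | Bayes error for membership in $a$ |
| $e$ | $e_0=e_1$, when $K=2$ | Bayes error of the proxy |
| $\tau_a$ | $\max_{T\subsetneq\mathcal G}\mathbb E(\pi_a-\pi_T)_+/(1-\beta_T)$ | Shortest top segment that can contain all of $a$ in a hidden process |

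## 3 LIMITS OF EVALUATING FAIRNESS USING PROXY LABELS

Section 3.1 determines how much unfairness a proxy can hide. Section 3.2 treats measurement correction, and Section 3.3 treats a single ranking.

### 3.1 Feasibility of Fairness Measurement for a Given Proxy

Fix the profile $F^\circ$ of any process, and let $\mathcal C$ be the set of processes that have a twin with profile $F^\circ$. Define
$$h_a(t)=\min_{T\subseteq\mathcal G}\Big\{f_a(T)+\sum_{k\notin T}F^\circ_k(t)\Big\},\qquad \ell_b(t)=\min_{T\subseteq\mathcal G}\Big\{f_b(T)+\sum_{k\notin T}\bar F^\circ_k(t)\Big\}. \tag{3}$$

**Theorem 3.1.** *For every proxy, every reference profile $F^\circ$ and all groups $a\neq b$:*

*(a) Every process in $\mathcal C$ has $F_a\le h_a$, and some process in $\mathcal C$ has $F_a=h_a$ on all of $[0,1]$. The same two statements hold for $\bar F_b$ and $\ell_b$. In particular, $\max_{\mathcal C}Exp_a=2\int g\,dh_a-1$.*

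*(b) The largest pairwise disparity is*
$$\max_{\mathcal C}DP_{ab}=D_{ab}:=\frac{2}{\beta_a\beta_b}\int_0^1\ell_b\,dh_a-1 .$$

Part (b) holds even when no process attains both $h_a$ and $\ell_b$; Section 4 gives such an example. The proof uses the following lemma. It adapts Edmonds' greedy construction [5] and Fujishige's optimal base theorem [7] (see also [2]), and is proved in Appendix B.

**Lemma 3.2.** *Let $r$ and $c_k$, $k\in\mathcal G$, be bounded nonnegative functions of $\hat A$ with $r\le c_{\mathcal G}$. Let $H_k:[0,1]\to[0,\infty)$ be continuous and nondecreasing. There are functions $y_k$ of $\hat A$, with $0\le y_k\le c_k$ and $\sum_ky_k=r$, such that for all $t$*
$$\sum_k\min\{\mathbb Ey_k,H_k(t)\}=\min_{T\subseteq\mathcal G}\Big\{\mathbb E\min\{r,c_T\}+\sum_{k\notin T}H_k(t)\Big\}. \tag{4}$$
*Moreover, one chain of nested sets $T$ contains a minimizer for every $t$.*

*Proof of Theorem 3.1.* **Step 1: the pointwise bounds.** Fix $T$, and let $W$ be the set of proxy values at which $\pi_a>\pi_T$. Then
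$$f_a(T)=P(A=a,\hat A\notin W)+P(A\in T,\hat A\in W).$$
The function $G_W(t)=\mathbb P(\hat A\in W,U\le t)$ is the same for twins. Bounding it once in each twin gives
$$F_a(t)-P(A=a,\hat A\notin W)\ \le\ G_W(t)\ \le\ P(A\in T,\hat A\in W)+\sum_{k\notin T}F_k^\circ(t). \tag{5}$$
Hence $F_a\le h_a$. Reversing the ranking gives $\bar F_b\le\ell_b$.

**Step 2: constructing twins.** Let $(y_{kl})$ be a nonnegative matrix of functions of $\hat A$, with row sums $\pi_k$ and column sums $\pi_l$. Given $\hat A$, draw $(A,A^\circ)=(k,l)$ with probability $y_{kl}$. Both $(A,\hat A)$ and $(A^\circ,\hat A)$ then have distribution $P$.

It suffices to specify some of the rows, provided they use at most $\pi_l$ of each column $l$. We complete the matrix by splitting the unused part of each column among the remaining rows $k$ in proportion to $\pi_k$.

Put $x_{kl}=\mathbb Ey_{kl}$. For each $l$, cut $[0,\beta_l]$ into intervals of lengths $x_{kl}$, with $k=a$ first and $k=b$ last. Given $\hat A$ and $(A,A^\circ)=(k,l)$, draw $V$ uniformly from the corresponding interval and set $U=\min\{t:F_l^\circ(t)\ge V\}$.

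Given $A^\circ=l$, the variable $V$ is uniform on $[0,\beta_l]$. Thus $\mathbb P(A^\circ=l,U\le t)=F_l^\circ(t)$, and summing over $l$ shows that $U$ is uniform. So $(U,A,\hat A)$ is a process in $\mathcal C$, and
$$F_a(t)=\sum_l\min\{x_{al},F_l^\circ(t)\},\qquad \bar F_b(t)=\sum_l\min\{x_{bl},\bar F_l^\circ(t)\}. \tag{6}$$

To attain $h_a$, take row $a$ from Lemma 3.2 with $r=\pi_a$, $c_k=\pi_k$ and $H_k=F_k^\circ$. To attain $\ell_b$, take row $b$ from the lemma with $r=\pi_b$, $c_k=\pi_k$ and $H_k(t)=\bar F_k^\circ(1-t)$. The exposure formula follows from (2) by integration by parts, since $g$ is nonincreasing. This proves (a). It also shows that $h_a$ increases from $0$ to $\beta_a$ and $\ell_b$ decreases from $\beta_b$ to $0$.

**Step 3: the bound on pairwise parity.** Suppose that a process has $F_a\le h_a+\delta$ and $\bar F_b\le\ell_b+\delta$ for some $\delta\ge0$. Integrating by parts twice,
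$$\int\bar F_b\,dF_a\le\delta\beta_a+\int F_a\,d(-\ell_b)\le\delta(\beta_a+\beta_b)+\int\ell_b\,dh_a. \tag{7}$$
With $\delta=0$, this gives $DP_{ab}\le D_{ab}\le1$ on $\mathcal C$. It remains to attain $D_{ab}$.

**Step 4: large overlap.** Let $\mu=\min\{\pi_a,\pi_b\}$ and $m=\mathbb E\mu$. For $s\in[0,m]$, choose $\theta\in[0,1]$ with $\theta m=s$. The *swap of size $s$* is the matrix with $y_{ab}=y_{ba}=\theta\mu$ and no other off-diagonal mass. By (6), its process satisfies
$$\bar F_a^\circ(t)\le s\le F_b^\circ(t)\ \Rightarrow\ F_a(t)=\beta_a,\qquad F_b^\circ(t)\le s\le\bar F_a^\circ(t)\ \Rightarrow\ \bar F_b(t)=\beta_b. \tag{8}$$
By continuity there is a $t^*$ with $F_b^\circ(t^*)=\bar F_a^\circ(t^*)$. Call this value $d$. If $d\le m$, the swap of size $d$ puts all of $a$ before $t^*$ and all of $b$ after it. Then $DP_{ab}=1=D_{ab}$.

**Step 5: small overlap.** Suppose that $m<d$. Choose $t_0<t^*<t_1$ with $F_b^\circ(t_0)=m=\bar F_a^\circ(t_1)$. Applying (8) and part (a) to the swap of size $m$ shows that
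$$h_a(t_1)=\beta_a,\qquad\ell_b(t_0)=\beta_b. \tag{9}$$

Set $y_{ab}=y_{ba}=\mu$. This leaves $r_a=\pi_a-\mu$ to allocate in row $a$ and $r_b=\pi_b-\mu$ in row $b$. Take the entries $y_{al}$, $l\ne b$, from Lemma 3.2 with $H_k=F_k^\circ$ and
$$r=r_a,\qquad c_a=r_a,\qquad c_b=0,\qquad c_k=\pi_k\quad(k\ne a,b).$$
Take the entries $y_{bl}$, $l\neq a$, in the same way, exchanging $a$ and $b$ and reversing the ranking.

The two rows are compatible. They use at most $r_a+\mu=\pi_a$ of column $a$, and likewise at most $\pi_b$ of column $b$. At each proxy value $r_ar_b=0$, so at most one of the two rows uses any other column. Step 2 therefore gives a process in $\mathcal C$.

For $t\ge t_0$, column $b$ contributes $m$ to $F_a(t)$ in (6). By (4),
$$F_a(t)=\min_T\Big\{\mathbb E\big[\mu+\min\{r_a,c_T\}\big]+\sum_{k\notin T}F_k^\circ(t)\Big\}.$$
If $a\in T$, the expectation equals $\beta_a\ge h_a(t)$. If $a\notin T$, then
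$$\mu+\min\{r_a,c_T\}=\min\{\pi_a,\ \mu+\pi_{T\setminus\{b\}}\}=\min\{\pi_a,\pi_{T\cup\{b\}}\},$$
as one checks separately for $\pi_b\ge\pi_a$ and $\pi_b<\pi_a$. The term for $T$ is then at least the term for $T\cup\{b\}$ in (3). Together with (a), this gives $F_a=h_a$ on $[t_0,1]$. Symmetrically, $\bar F_b=\ell_b$ on $[0,t_1]$.

Now compare $\int\bar F_b\,dF_a$ with $\int\ell_b\,dh_a$. On $[0,t_0]$, both equal $\beta_bh_a(t_0)$ by (9). On $[t_0,t_1]$, the functions coincide. On $[t_1,1]$, both integrals vanish by (9). Hence $DP_{ab}=D_{ab}$. □

From now on the reference is perfectly fair, so $\mathcal C$ is the set of hidden processes and
$$h_a(t)=\min_T\{f_a(T)+(1-\beta_T)t\},\qquad\ell_b(t)=h_b(1-t).$$
With $\beta^+=\max\{\beta,1-\beta\}$ and $\beta^-=1-\beta^+$, put
$$R(\beta,c)=\int_0^1w(t)\min\{\beta^+t,\ c,\ \beta^-(1-t)\}\,dt .$$
The next theorem is the exact form of the impossibility result of [8].

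**Theorem 3.3.** *For every proxy:*

*(a) Some maximally unfair process for $(a,b)$ has a perfectly fair twin if and only if $\tau_a+\tau_b\le1$.*

*(b) A measurable $\eta:[0,1]\to[0,1]$ with integral $\beta_a$ equals $\mathbb P(A=a\mid U=\cdot)$ for some hidden process if and only if $\int_E\eta\le h_a(|E|)$ for all Borel sets $E\subseteq[0,1]$.*

*(c) For $K=2$, the condition in (a) is $e\ge\beta(1-\beta)$, and the condition in (b) is $\int|\eta-\beta_a|\le2e$. Over hidden processes, and for every $n\ge 2$,*
$$\max|DP_{01}|=1-\Big(1-\frac{e}{\beta(1-\beta)}\Big)_+^2,\qquad\max rND_1=R(\beta,e).$$

*Proof.* (a) We have $D_{ab}=1$ exactly when $\int(\beta_b-h_b(1-t))\,dh_a(t)=0$. Since $\beta_a-f_a(T)=\mathbb E(\pi_a-\pi_T)_+$, the equality $h_a(t)=\beta_a$ holds exactly for $t\ge\tau_a$. Being concave, $h_a$ is strictly increasing on $[0,\tau_a]$. The integrand is positive exactly for $t>1-\tau_b$. So the integral vanishes if and only if $\tau_a\le1-\tau_b$.

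(b) Necessity is (5) with the event $U\le t$ replaced by $U\in E$.

For sufficiency, let $\eta^*$ be the derivative of $h_a$, which is nonincreasing. The condition says that $\eta^*$ majorizes $\eta$. Equivalently, $\mathbb E\psi(\eta(U))\le\mathbb E\psi(\eta^*(U))$ for every convex $\psi$. By Strassen's theorem [15], two variables $X,Y$ ordered in this way can be coupled so that $\mathbb E[Y\mid X]=X$.

Draw $U$ uniformly, set $X=\eta(U)$ and draw $Y$ given $X$. Then draw $U^*$ from the conditional law of a uniform variable given $\eta^*(U^*)=Y$. The variable $U^*$ is uniform, and $\mathbb E[\eta^*(U^*)\mid U]=\eta(U)$. Finally, draw $(A,A^\circ,\hat A)$ given $U^*$ as in the twins that attain $h_a$. The conditional law of $A^\circ$ does not depend on $U^*$, so $A^\circ$ is independent of $U$. Also, $\mathbb P(A=a\mid U)=\eta(U)$.

(c) For two groups,
$$h_a(t)=\min\{t,\ e+\beta_at,\ \beta_a\},\qquad\tau_a=\max\{\beta_a,\ 1-e/\beta_a\}.$$
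Thus $\tau_0+\tau_1\le1$ exactly when $e\ge\beta_0\beta_1$. In (b), the bounds $|E|$ and $\beta_a$ hold automatically. What remains is $\int(\eta-\beta_a)_+\le e$, which is the stated condition.

Substituting $F_b=t-F_a$ in (1) gives $DP_{ab}=2\int\Delta_a/(\beta_0\beta_1)$. The graph of $h_a(t)-\beta_at$ is a triangle of base $1$ and height $\beta_0\beta_1$, cut off at height $e$. Its area gives the first formula.

Hidden processes have $|\Delta_1|\le e$, so $rND_1\le R(\beta,e)$ by (2) and inequality (10) in Appendix A. For equality, let $a$ be a group of size $\beta^-$ and take $F_a=h_a$. Then $\Delta_a(t)=\min\{\beta^+t,e,\beta^-(1-t)\}\ge0$, so (2) gives $rND_0=rND_1=R(\beta,e)$. □

### 3.2 Optimal Error of Measurement Correction

A correction is any rule $\phi$ that maps the distribution of $(U,\hat A)$ to a number, with knowledge of $P$. This includes the formulas of [8]. The minimax error for a metric $\mathcal M$ is
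$$\operatorname{err}(\mathcal M)=\inf_\phi\sup_Q\big|\phi(Q(U,\hat A))-\mathcal M(Q)\big|.$$

**Theorem 3.4.** *For every proxy and any number of groups,*
$$\operatorname{err}(DP_{ab})=1-\Big(1-\frac{e_a}{\beta_a}\Big)\Big(1-\frac{e_b}{\beta_b}\Big),\qquad\operatorname{err}(Exp_a)=\int_0^{e_a}\big(g(t)-g(1-t)\big)\,dt,$$
$$\tfrac12R(\beta_a,e_a)\ \le\ \operatorname{err}(rND_a)\ \le\ \tfrac12R(\beta_a,e_a)+\tfrac12\kappa .$$
*For two groups, the first expression equals $e(1-e)/(\beta(1-\beta))$.*

The proof is given in Appendix C.

### 3.3 Detecting Unfairness from a Single Ranking

The value $D_{ab}$ is also the boundary for uniformly reliable testing.

**Theorem 3.5.** *Let $\alpha\in(0,1)$ and $\gamma=\sqrt{\ln(7K/\alpha)/(2n)}$. There is a test, using only $P$ and the proxy values of one ranking in rank order, that flags each perfectly fair process with probability at most $\alpha$, and flags each process with*
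$$DP_{ab}>D_{ab}+8\gamma\,(1/\beta_a+1/\beta_b)$$
*with probability at least $1-\alpha$. Conversely, there is a process with $DP_{ab}=D_{ab}$ that every test with the first property flags with probability at most $\alpha$, for every $n$.*

The test checks an empirical version of (5); see Appendix D. Its margin does not depend on the number of proxy values. Whenever $\tau_a+\tau_b>1$, it separates perfect fairness from maximal unfairness with an error probability exponentially small in $n$.

## 4 RESULTS AND INSIGHTS

This section evaluates the formulas. It reports no new experiments.

**Published proxies lie on both sides of the threshold.** Table 2 treats the rounded group fractions and average error rates in [8, Tables 2 and 3] as exact. Here
$$e=\min\{(1-\beta)p,\ \beta(1-q)\}+\min\{(1-\beta)(1-p),\ \beta q\}.$$
The impossibility fails for the two name-based proxies and holds for the other eight. These are worst cases over processes, so they do not contradict the measurements reported in [8].

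**Table 2: Limits for the proxy models of [8].**

| Dataset (proxy) | $e$ | $\beta(1-\beta)$ | Largest hidden $DP$ | $\operatorname{err}(DP)$ |
|---|---|---|---|---|
| Goodreads (LSTM) | 0.103 | 0.246 | 0.662 | 0.376 |
| FIFA (LSTM) | 0.231 | 0.244 | 0.997 | 0.730 |
| IBM HR (RF, smallest $e$ of four) | 0.298 | 0.214 | 1 | 0.978 |
| COMPAS (all four) | 0.360 | 0.230 | 1 | 1 |

**One-vs-all analysis can lose a factor of $K/2$.** Take an even number $K$ of equal groups arranged in pairs, and let the proxy reveal only the pair. Then $e_a=\beta_a$. If all other groups are merged, a process in which $a$ fills the top of the ranking has a twin that is fair for the merged attribute. With all $K$ groups, $h_a(t)=\min\{2t,1\}/K$. A hidden process therefore gives $a$ at most a $2/K$ share of any top segment.

**The two extreme placements can be incompatible.** Let $(A,\hat A)$ equal $(a,0)$, $(b,0)$, $(c,0)$ and $(c,1)$ with probabilities $\frac14,\frac14,\frac18,\frac38$. Then $h_a(t)=h_b(t)=\min\{t,\frac14\}$. Attaining both $h_a$ and $\ell_b$ would force $\hat A=0$ throughout the top and bottom quarters. A fair twin puts mass $\frac14$ of group $c$ there, but only mass $\frac18$ has that proxy value. So Theorem 3.1(b) does not follow from part (a) alone.

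## 5 RELATED WORK

**Fairness measurement in ranking.** Our model and metrics come from Ghazimatin et al. [8], who left a treatment of multi-valued attributes beyond one-vs-all as future work. Jaenich et al. [10] handle such attributes with quantification methods, which they evaluate empirically. Their correction relies on labeled items retrieved for the same query. We study the setting without labeled ranked items.

**Fairness measurement under uncertainty.** The closest theoretical work is by Kallus, Mao and Zhou [11]. They also know the distribution of group and proxy, prove that classification disparities are generally unidentifiable, and characterize the disparities compatible with a given observed distribution. Their analysis builds on Fréchet–Hoeffding bounds and the data combination literature (see also [4]). Inequality (5) and the coupling in Appendix C use the same classical ideas. Our problem also optimizes over the observed distribution, subject to the existence of a twin with a prescribed profile. The outcome is a property of the proxy that can be computed before any ranking is seen.

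Awasthi et al. [1] give an impossibility construction for equal opportunity. Bharti et al. [3] bound equalized odds violations through the errors of an attribute predictor, and Fogliato et al. [6] bound the AUC under noisy outcome labels. To our knowledge, the exact values in Theorems 3.1 and 3.4 and the threshold in Theorem 3.3 have not appeared before.

**Signals independent of a protected attribute.** The within-group quantile construction in Step 2 is standard. It appears, together with majorization, in Strack and Yang's study of privacy-preserving signals [14]. He, Sandomirskiy and Tamuz [9] study the related question of how informative mutually independent signals can be.

## 6 CONCLUSIONS AND FUTURE WORK

We turned the impossibility theorem of [8] into a necessary and sufficient condition on the proxy, valid for any number of groups. We also determined how much unfairness can be hidden, how accurately it can be measured in the worst case, and how to detect any pairwise disparity beyond the limit.

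Our analysis takes $P$ as known and individuals as i.i.d., and relaxing either condition would be useful. Two questions remain for $rND$. Its minimax error is determined only to within $\kappa/2$. For three or more groups, Theorem 3.3(b) determines its largest hidden value through an optimization problem for which we have no closed form.

## APPENDIX

### A Properties of the listwise metrics

*Proof of Eq. (2).* An individual at position $t$ has rank $1+\mathrm{Bin}(n-1,t)$, and each rank has unconditional probability $1/n$. This gives the exposure formula.

The term $j=n$ of $rND_a$ is zero. For $j<n$, an individual has rank at most $j$ exactly when its position is below $B_j$, the $j$-th smallest of the other $n-1$ positions. The variable $B_j$ has distribution $\mathrm{Beta}(j,n-j)$, with mean $j/n$ and variance at most $j/n^2$. Consequently,
$$rND_a=\sum_{j<n}v_j\frac nj\,\big|\mathbb E\Delta_a(B_j)\big|,\qquad\int w|\Delta_a|=\sum_{j<n}v_j\frac nj\,\mathbb E\big|\Delta_a(B_j)\big|.$$
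Since $\Delta_a$ is 1-Lipschitz,
$$0\le\mathbb E|\Delta_a(B_j)|-|\mathbb E\Delta_a(B_j)|\le\sqrt{\operatorname{Var}\Delta_a(B_j)}\le\sqrt j/n.$$
The difference is zero if $\Delta_a$ has constant sign. Summing over $j$ proves (2). □

We also need that, for every process and every $c\ge0$,
$$\int_0^1w\min\{|\Delta_a|,c\}\le R(\beta_a,c). \tag{10}$$

*Proof of Eq. (10).* Define $\beta^\pm$ from $\beta_a$. The function $\Delta_a$ vanishes at $0$ and $1$ and has slopes in $[-\beta_a,1-\beta_a]$. Fix $y\in(0,c)$ and suppose that $L=\{t:|\Delta_a(t)|>y\}$ is nonempty. Then $L\subseteq(y/\beta^+,1)$.

Outside $L$, the function must travel from $0$ to one of $\pm y$, and later from that value back to $0$. One trip is upward and the other downward, so $|L|\le1-y/\beta^+-y/\beta^-$. As $w$ is nonnegative and nonincreasing,
$$\int_Lw\le\int_{y/\beta^+}^{1-y/\beta^-}w.$$
The interval on the right is the set where $\min\{\beta^+t,c,\beta^-(1-t)\}>y$. Integrating over $y$ proves (10). □

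### B Proof of Lemma 3.2

Write $f(T)=\mathbb E\min\{r,c_T\}$. For an ordering $\sigma$ of $\mathcal G$, allocate $r$ at each proxy value by filling the capacities $c_k$ in that order. The mean vector $x^\sigma$ satisfies $x^\sigma_T=f(T)$ for every initial segment $T$ of $\sigma$.

Let $X$ be the convex hull of these finitely many vectors. Each $x\in X$ is the mean of an admissible allocation, so $x_T\le f(T)$ for all $T$ and $x_{\mathcal G}=\mathbb Er$. This gives "$\le$" in (4) for every $x\in X$.

Choose $x\in X$ minimizing
$$\Phi(x)=\sum_k\int_0^1(x_k-H_k(t))_+\,dt .$$
Since $\Phi$ is finite and convex on $\mathbb R^K$, it has a subgradient $\lambda$ at $x$ such that $x$ minimizes $\langle\lambda,\cdot\rangle$ over $X$ [13, Theorem 27.4]. The one-sided derivatives of $\Phi$ give
$$|\{t:H_k(t)<x_k\}|\ \le\ \lambda_k\ \le\ |\{t:H_k(t)\le x_k\}|.$$
Thus $\lambda_k\in[0,1]$, with $H_k(t)\ge x_k$ for $t>\lambda_k$ and $H_k(t)\le x_k$ for $t<\lambda_k$.

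The sets $T_t=\{k:\lambda_k\le t\}$ form a chain, and every $z\in X$ satisfies
$$\langle\lambda,z\rangle=\int_0^1(\mathbb Er-z_{T_t})\,dt.$$
If $\sigma$ sorts $\lambda$ increasingly, then $x^\sigma_{T_t}=f(T_t)\ge x_{T_t}$ for all $t$. Minimality of $\langle\lambda,x\rangle$ therefore forces $x_{T_t}=f(T_t)$ for almost every $t$. Hence, for almost every $t$,
$$\sum_k\min\{x_k,H_k(t)\}=f(T_t)+\sum_{k\notin T_t}H_k(t).$$
So the left side of (4) is almost everywhere at least the minimum taken over the chain. Both are continuous in $t$, so this holds everywhere. Together with "$\le$", this proves both claims. □

### C Proof of Theorem 3.4

A correction gives the same answer on twins, and its best answer is the midpoint of their possible metric values. Thus $\operatorname{err}(\mathcal M)$ is half the supremum of $\mathcal M(Q)-\mathcal M(Q^\circ)$ over twins. For any twins,
$$x_{aa}:=\mathbb P(A=A^\circ=a)\ \ge\ \mathbb E(2\pi_a-1)_+=\beta_a-e_a, \tag{11}$$
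and likewise for $b$.

Both bounds can be attained at once. Given $\hat A$, cut $[0,1]$ into intervals of lengths $\pi_k$, with $a$ first and $b$ last. Draw $V$ uniformly, and let $A$ and $A^\circ$ be the labels of the intervals containing $V$ and $1-V$. We call this the *reflected coupling*. Ranking by any function of $(A,A^\circ)$, with independent random tie-breaking, turns it into a pair of twins.

*Pairwise parity.* For independent individuals $i,j$, let $E=\{A_i=a,A_j=b\}$, and define $E^\circ$ analogously from $A^\circ$. Then
$$\beta_a\beta_b\big(DP_{ab}(Q)-DP_{ab}(Q^\circ)\big)=\mathbb E\big[\operatorname{sign}(U_j-U_i)(\mathbb 1_E-\mathbb 1_{E^\circ})\big]\le\mathbb P(E\triangle E^\circ)=2(\beta_a\beta_b-x_{aa}x_{bb}).$$
With (11), this is the upper bound.

For equality, use the reflected coupling and rank by decreasing $\xi=\chi(A)-\chi(A^\circ)$, where $\chi(k)=\mathbb 1[k=a]-\mathbb 1[k=b]$. On $E\setminus E^\circ$ we have $\xi_i\ge0\ge\xi_j$, and the two are not both zero, so $U_i<U_j$. On $E^\circ\setminus E$ the order is reversed. The displayed inequality is therefore an equality.

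*Exposure.* Put $\zeta=\mathbb 1[A=a]-\mathbb 1[A^\circ=a]$. By (11), the events $\zeta=1$ and $\zeta=-1$ have a common probability $s\le e_a\le\frac12$. Since $U$ is uniform and $g$ is nonincreasing,
$$\tfrac12\big(Exp_a(Q)-Exp_a(Q^\circ)\big)=\mathbb E[g(U)\zeta]\le\int_0^s\big(g(t)-g(1-t)\big)dt\le\int_0^{e_a}\big(g(t)-g(1-t)\big)dt.$$
The reflected coupling, ranked by decreasing $\zeta$, gives equality.

*Normalized discounted difference.* The same bound on $s$ gives $|\Delta_a-\Delta_a^\circ|\le e_a$. By (2) and (10),
$$rND_a(Q)-rND_a(Q^\circ)\le\int w\min\{|\Delta_a|,e_a\}+\kappa\le R(\beta_a,e_a)+\kappa.$$
For the lower bound, apply Theorem 3.3(c) to the binary attribute $\mathbb 1[A=a]$. It yields twins with values $R(\beta_a,e_a)$ and $0$. In each twin, replace the label "not $a$" by $k\ne a$ with probability $\pi_k/(1-\pi_a)$. This restores the distribution $P$ and leaves $rND_a$ unchanged. □

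### D Proof of Theorem 3.5

By Lemma 3.2, a chain of at most $K+1$ sets $T$ attains the minimum defining $h_a(t)$ for all $t$. For each such $T$, take $W$ and $G_W$ as in (5). Let $N_W(j/n)$ be the number of top-$j$ individuals with proxy in $W$, divided by $n$, and interpolate linearly. The function $N_W$ is 1-Lipschitz. The test flags the ranking if
$$N_W(t)>P(A\in T,\hat A\in W)+(1-\beta_T)t+2\gamma$$
for some $t$ and some $T$ in the chain, or if the same happens for group $b$ in the reversed ranking. It suffices to check the points $t=j/n$.

Let $\hat C$ be the empirical distribution function of the positions, and let $\hat G_W$ be the empirical version of $G_W$. Then $\hat G_W(t)=N_W(\hat C(t))$, so
$$|N_W(t)-G_W(t)|\le|t-\hat C(t)|+|\hat G_W(t)-G_W(t)|.$$

An empirical distribution function of $n$ i.i.d. samples deviates from the true one by more than $\gamma$ somewhere with probability at most $2\exp(-2n\gamma^2)$ [12]. Apply this to $U$, and to each variable that equals $U$ when $\hat A\in W$ and equals $2$ otherwise. For group $b$, use $1-U$ in place of $U$; the maximal deviation of $\hat C$ is unchanged by this reversal. There are at most $2K+3$ events, and $2(2K+3)\le7K$. So with probability at least $1-\alpha$, every $N_W$ is uniformly within $2\gamma$ of $G_W$.

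On this event, the right inequality in (5) shows that a perfectly fair process is not flagged. The left inequality in (5) holds for every process. It shows that the ranking is flagged if $F_a(t)>h_a(t)+4\gamma$ for some $t$, and likewise if $\bar F_b(t)>\ell_b(t)+4\gamma$. If neither occurs, (7) with $\delta=4\gamma$ gives $DP_{ab}\le D_{ab}+8\gamma(1/\beta_a+1/\beta_b)$. This proves both guarantees.

For the converse, Theorem 3.1(b) supplies a process with $DP_{ab}=D_{ab}$ that has a perfectly fair twin. Every test flags the two with the same probability. □
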